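# The Value of Clairvoyance in Online Resource Allocation over Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what it is worth to know all future requests when each request is served by a Markov decision process. We use the observe-then-decide model of Lee, Overman and Lee, with any number of resources and an arbitrary fixed request distribution. We compare the best online strategy with a clairvoyant who sees all $T$ requests in advance but obeys the same hard budget.

The answer depends on the consumption covariances of the optimal fluid solutions, under an order defined by the optimal dual prices. For finitely many request types, this order compares variances along the edges of the price polytope. If a least covariance exists at every budget, clairvoyance is worth $o(\sqrt T)$. If none exists at some budget, and the requests vary in every direction of the price set, it is worth $\Theta(\sqrt T)$ at that budget.

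The first alternative always holds with one resource, or with one step per episode. The second occurs with two resources and two steps. For such an instance we compute the leading constant, and we show that a lookahead of $\theta T$ requests still leaves a loss of order $\sqrt T$ for every $\theta<1$.

## 1 INTRODUCTION

We study a provider who serves a stream of requests from fixed stocks of resources. Serving one request takes several steps with random outcomes, as in a course of treatment or a session with a recommender. Lee, Overman and Lee (2023) model each service as an episode of a Markov decision process (MDP). In their *observe-then-decide* regime, the reward and consumption functions of a request are revealed just before it is served. For one resource and an unknown transition kernel, they prove $\tilde O(\sqrt T)$ regret against a clairvoyant benchmark.

That benchmark has three advantages over the provider. It knows the kernel, it meets the budget only in expectation, and it knows the future requests. We ask how much the third advantage is worth on its own.

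For single-step service, the question has a long history. With finitely many request types the answer is $O(1)$, even when the fluid linear program is degenerate (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021; Li and Zhang, 2026). Fixed continuous distributions can give polynomial rates, with exponents below $1/2$ (Besbes et al., 2025; Zhang, 2026). Logarithmic regret is known for some models with random consumption (Jiang and Zhang, 2020).

The closest works are Vera et al. (2021) on probing, which is a two-step service with two budgets, and Freund and Zhao (2022) on overbooking. Both prove constant regret against a clairvoyant who knows the arrivals but not the service outcomes, and we adopt their benchmark. Freund and Zhao also observe that variability matters when two types are nearly tied. Chen (2026) treats a Markov state that persists across requests and uses a fluid benchmark.

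These results might suggest that future i.i.d. requests are never worth order $\sqrt T$ on a fixed instance. The lower bounds of that order known to us either let the instance depend on $T$ or give the benchmark a further advantage.

**Our Contributions** We give a criterion for when future requests are worth order $\sqrt T$. The optimal dual prices define an order on covariance matrices. We call a budget *aligned* if some optimal fluid solution has the least consumption covariance in this order.

If every budget is aligned, a strategy that re-solves once comes within $o(\sqrt T)$ of the clairvoyant, and we identify the $\sqrt T$ term of both values (Theorem 1). If a budget is not aligned and the requests satisfy a diversity condition, every online strategy loses $\Omega(\sqrt T)$ (Theorem 2). This remains true for a strategy that is told all but a small fraction of the requests in advance.

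For diverse requests, the two theorems characterize the systems in which clairvoyance is worth $o(\sqrt T)$ at every budget. They allow any number of resources and any request distribution.

Finally, we solve an instance with two resources, two steps and four request types. It shows that the constant-regret guarantees above cannot extend to all two-step services. On this instance even a lookahead of $0.99T$ requests leaves a loss of order $\sqrt T$. In the loss networks studied by Bray (2026), by contrast, a short lookahead suffices.

## 2 PROBLEM SETTING

**Episodic MDP with Several Resources** The MDP is $(\mathcal S,\mathcal A,H,\{P_h\}_{h=1}^{H-1},p)$, with finite state and action sets and initial distribution $p$. A request is a pair $\gamma=(f,g)$ of reward and consumption functions,
$$f:\mathcal S\times\mathcal A\times[H]\to[0,1],\qquad g:\mathcal S\times\mathcal A\times[H]\to[0,1]^m .$$
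The requests $\vec\gamma=(\gamma_1,\dots,\gamma_T)$ are i.i.d. from an arbitrary distribution $\mathcal D$, and $\gamma_t$ is served in episode $t$. An action $a_{\rm stop}$ ends the current episode with no further reward or consumption. We allow it at every step, like the null action of Balseiro et al. (2023).

The budget is $Tb$, where $b\in(0,\infty)^m$, and it must be respected on every sample path. Lee, Overman and Lee take $m=1$ and $b=H\rho$.

**Online and Clairvoyant Strategies** All strategies know the MDP and $\mathcal D$. They may randomize and react to the states seen so far. An *online* strategy sees $\gamma_t$ at the start of episode $t$, while a *clairvoyant* strategy sees $\vec\gamma$ before episode 1. Let $\mathrm{ON}_T$ and $\mathrm{CLV}_T$ be the suprema of their expected total rewards. We study
$$\mathrm{Gap}_T(b)=\mathrm{CLV}_T-\mathrm{ON}_T$$
as $T\to\infty$, with the MDP, $\mathcal D$ and $b$ fixed.

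**Choice of Benchmark** A benchmark that meets the budget only in expectation cannot isolate the value of future requests. Suppose that all requests are identical, and that each offers one unit of reward for one unit of resource with probability $1/2$. With $b=1/2$, such a benchmark earns $T/2$. A feasible strategy earns at most
$$\mathbb E\min\{T/2,\mathrm{Bin}(T,1/2)\}=T/2-\Theta(\sqrt T),$$
although there is nothing to foresee. The benchmark of Lee, Overman and Lee is at least $\mathrm{CLV}_T$ in expectation, so our lower bounds also apply to it.

## 3 FORMULATION

### 3.1 Plans and the Fluid Program

A *plan* $\pi$ is a deterministic, history-dependent policy for one episode. There are finitely many plans. When $\pi$ serves $\gamma$, let $r(\gamma,\pi)$ be the mean reward, and let $w(\gamma,\pi)$ and $C(\gamma,\pi)$ be the mean and covariance matrix of the total consumption. Given its random seed, any strategy amounts to selecting a plan $\pi_t$ at the start of each episode.

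A *rule* is a joint law of $(\gamma,\pi)$ with first marginal $\mathcal D$. Let $\mathcal R$ be the set of triples $\mathbb E[(r,w,C)(\gamma,\pi)]$ over all rules. It is convex and compact, being a continuous linear image of the weak-* compact set of conditional laws of $\pi$. For $b\ge0$, define
$$\mathrm{LP}(b)=\max\{r:(r,w,C)\in\mathcal R,\ w\le b\},$$
$$\mathcal C(b)=\{C:(\mathrm{LP}(b),w,C)\in\mathcal R\text{ for some }w\le b\}.$$
Thus $\mathcal C(b)$ is the compact convex set of covariances of optimal rules.

### 3.2 Optimal Prices

Let $L_\gamma(\lambda)=\max_\pi\{r(\gamma,\pi)-\langle\lambda,w(\gamma,\pi)\rangle\}$ and $L=\mathbb EL_\gamma$. For $b>0$, stopping at once is strictly feasible, so
$$\mathrm{LP}(b)=\min_{\lambda\ge0}\{L(\lambda)+\langle\lambda,b\rangle\}.$$
The set $\Lambda=\Lambda(b)$ of minimizers is compact and convex. Fix $\bar\lambda$ in its relative interior. Let $\mathcal E$ be the span of $\Lambda-\bar\lambda$, let $\mathrm{pr}$ be the orthogonal projection onto $\mathcal E$, and set
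$$\phi(x)=\max_{\lambda\in\Lambda}\langle\bar\lambda-\lambda,x\rangle .$$
This function is nonnegative, convex, Lipschitz and positively homogeneous, and it depends only on $\mathrm{pr}\,x$. Since $\Lambda$ is the superdifferential of $\mathrm{LP}$ at $b$,
$$\mathrm{LP}(b+z)=\mathrm{LP}(b)+\langle\bar\lambda,z\rangle-\phi(z)+o(|z|).\tag{1}$$
So $\phi$ measures the cost of an imbalance between budget and consumption.

**Lemma 3.1.** *There is a bounded function $y(\gamma)\in\mathcal E$ with mean zero such that, almost surely,*
$$L_\gamma(\lambda)+\langle\lambda,b\rangle=L_\gamma(\bar\lambda)+\langle\bar\lambda,b\rangle+\langle\lambda-\bar\lambda,y(\gamma)\rangle\quad\text{for all }\lambda\in\Lambda .$$
*Under every optimal rule, $y(\gamma)=\mathrm{pr}(b-w(\gamma,\pi))$ almost surely.*

Let $\Sigma_0$ be the covariance of $y(\gamma)$. We say that the requests are *diverse at $b$* if $\Sigma_0$ is positive definite on $\mathcal E$. Equivalently, $L_\gamma(\lambda)-L_\gamma(\lambda')$ is not almost surely constant for any two distinct optimal prices $\lambda,\lambda'$. A lower bound needs some condition of this kind, because the gap is zero when the requests are deterministic.

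### 3.3 Comparing Covariances

For symmetric matrices, write $C\preceq_\Lambda C'$ if $\langle C'-C,\nabla^2\phi\rangle\ge0$ in the sense of distributions. This is a closed preorder, preserved by sums and positive scaling. It depends only on the quadratic forms restricted to $\mathcal E$.

**Definition.** The budget $b>0$ is *aligned* if $\mathcal C(b)$ has a least element under $\preceq_{\Lambda(b)}$.

For a positive semidefinite $C$ and a standard normal vector $Z$, let
$$u(x,C)=\mathbb E\,\phi(x+C^{1/2}Z),\qquad K=\nabla_x^2u(0,I).$$

**Lemma 3.2.**

*(a) If $C,C'$ are positive semidefinite and $C\preceq_\Lambda C'$, then $u(\cdot,C)\le u(\cdot,C')$.*

*(b) Let $v$ be continuous with $\sup|v-\phi|<\infty$, and let $U,U'$ be centered and square integrable. If $\mathbb Ev(x+U)\le\mathbb Ev(x+U')$ for all $x$, then $\operatorname{Cov}U\preceq_\Lambda\operatorname{Cov}U'$.*

*(c) If $\Lambda$ is a polytope, then $C\preceq_\Lambda C'$ if and only if $e^\top Ce\le e^\top C'e$ for every edge vector $e$ of $\Lambda$.*

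*(d) If a set of matrices has a least element, its least elements are exactly the minimizers of $\langle K,C\rangle$.*

The relevant variances can be read off from occupancy measures. Let $V_{\gamma,\lambda}(s,h)$ be the optimal value function for the reward $f-\langle\lambda,g\rangle$.

**Lemma 3.3.** *Let $\lambda,\lambda'\in\Lambda$, $e=\lambda-\lambda'$ and $\Delta_\gamma=V_{\gamma,\lambda'}-V_{\gamma,\lambda}$. If an optimal rule has covariance $C$ and uses occupancy measure $q_\gamma$ on request $\gamma$, then*
$$e^\top Ce=\mathbb E_\gamma\Big[\operatorname{Var}_{s\sim p}\Delta_\gamma(s,1)+\sum_{s,a,\,h<H}q_\gamma(s,a,h)\operatorname{Var}_{s'\sim P_h(\cdot\mid s,a)}\Delta_\gamma(s',h+1)\Big],$$
*where the sum excludes $a_{\rm stop}$.*

When $\mathcal D$ has finite support, $\Lambda$ is a polytope. Alignment then means that one optimal family of occupancy measures minimizes all the edge variances at once. This can be checked with one linear program per edge and one feasibility test.

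## 4 LEAST-VARIANCE METHOD

Algorithm 1 follows one optimal rule for most of the horizon and then corrects the accumulated imbalance. Re-solving once goes back to Reiman and Wang (2008). What matters here is which optimal rule is followed.

> **Algorithm 1** Least-Variance Allocation with One Re-solve
>
> **Initialize:** $\tau=\lceil T^{3/4}\rceil$ and $n=T-\tau$.
>
> **(1. Rule selection)** Among the optimal rules for $b$, choose one whose covariance $C^*$ minimizes $\langle K,C\rangle$.
>
> **(2. First phase)** In episodes $1,\dots,n$, observe $\gamma_t$ and draw $\pi_t$ from this rule.
>
> **(3. Correction)** Let $\tau b'$ be the remaining budget. In the last $\tau$ episodes, use an optimal rule for $b'$.
>
> **(Safeguard)** If some resource has fewer than $H$ units left at the start of an episode, stop for good.

**Theorem 1.** *Suppose that every $b'>0$ with $\Lambda(b')=\Lambda(b)$ is aligned. Then $\mathrm{CLV}_T$, $\mathrm{ON}_T$ and the expected reward of Algorithm 1 all equal*
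$$T\,\mathrm{LP}(b)-\sqrt T\,u(0,\Sigma_0+C^*)+o(\sqrt T).$$
*In particular, $\mathrm{Gap}_T(b)=o(\sqrt T)$.*

The lower bound covers strategies with substantial advance information. Call a strategy *$\varepsilon$-blind* if it chooses its first $\lfloor(1-2\varepsilon)T\rfloor$ plans without seeing the requests after episode $\lfloor(1-\varepsilon)T\rfloor$. Online strategies are $\varepsilon$-blind. They remain so if they are told the first $\lfloor(1-\varepsilon)T\rfloor$ requests at the outset and can also look $\varepsilon T-1$ requests ahead.

**Theorem 2.** *Suppose that $b$ is not aligned and the requests are diverse at $b$. For every sufficiently small $\varepsilon>0$ there is $c>0$ such that, for all large $T$, every $\varepsilon$-blind strategy earns at most $\mathrm{CLV}_T-c\sqrt T$ in expectation. Moreover, $\mathrm{Gap}_T(b)=\Theta(\sqrt T)$.*

**Corollary 3.**

*(a) Suppose that the requests are diverse at every budget. Then $\mathrm{Gap}_T(b)=o(\sqrt T)$ for all $b>0$ if and only if every $b>0$ is aligned. Otherwise the gap is $\Theta(\sqrt T)$ for some $b$.*

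*(b) If $\dim\Lambda(b)\le1$, or $H=1$, or the transitions are deterministic, then $\mathrm{Gap}_T(b)=o(\sqrt T)$. This covers every instance with one resource.*

*(c) Suppose that $m\le2$ or $\dim\Lambda(b)=m$, and that the requests are diverse at $b$. Then $\mathrm{Gap}_T(b)$ is $o(\sqrt T)$ if $b$ is aligned and $\Theta(\sqrt T)$ if it is not.*

These results have two limits. First, when $2\le\dim\Lambda(b)<m$, we do not know whether alignment of $b$ alone suffices in Theorem 1. This does not affect Corollary 3(a). Second, Theorem 1 assumes that the MDP and $\mathcal D$ are known, and it gives no rate for the remainder. Theorem 2 applies equally to algorithms that must learn them.

## 5 REGRET ANALYSIS

Fix a strategy. Let $\mathcal F_t$ be generated by its random seed, all of $\vec\gamma$, and the first $t$ trajectories. Write $(r_t,w_t,C_t)=(r,w,C)(\gamma_t,\pi_t)$, and let $G_t$ be the consumption in episode $t$. Then
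$$M_t=\sum_{s\le t}(G_s-w_s)$$
is an $\mathcal F_t$-martingale with bounded increments, whose conditional covariances are $C_t$. Define
$$X=\sum_{t=1}^Ty(\gamma_t)-M_T,\qquad \Theta=\sum_{t=1}^T\big(L_{\gamma_t}(\bar\lambda)+\langle\bar\lambda,b\rangle\big),$$
so that $\mathbb E\Theta=T\,\mathrm{LP}(b)$. The first part of $X$ is request noise, which the clairvoyant knows. The second is service noise, which no strategy knows in advance but whose covariance a strategy can steer.

The first lemma applies Lagrangian duality with the price chosen after the outcome, in the spirit of information relaxations (Brown et al., 2010).

**Lemma 5.1.** *Every strategy satisfies $\mathbb E[\mathrm{Reward}\mid\vec\gamma]\le\Theta-\mathbb E[\phi(X)\mid\vec\gamma]$.*

The correction phase makes this bound asymptotically tight. For $C\in\mathcal C(b)$, let $\mathsf{ALG}_C$ be Algorithm 1 run with an optimal rule of covariance $C$.

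**Lemma 5.2.** *(a) Replace the first phase of Algorithm 1 by any procedure that, without the safeguard, earns $n\,\mathrm{LP}(b)$ in expectation and consumes at most $nb-D$, where $\mathbb ED=0$ and $\mathbb E|D|^4=O(T^2)$. The expected reward is then at least*
$$T\,\mathrm{LP}(b)-\mathbb E\phi(D)-o(\sqrt T).$$

*(b) The expected reward of $\mathsf{ALG}_C$ is $T\,\mathrm{LP}(b)-\mathbb E\phi(X)+o(\sqrt T)$. Under this strategy $M_T/\sqrt T$ converges in law to $N(0,C)$. The convergence is joint with the normalized sums of $y(\gamma_t)$ over fixed fractions of the horizon, and the limit is independent of their limits.*

The last lemma shows that advance information does not enlarge the set of achievable averages.

**Lemma 5.3.** *Take any sequence of strategies and fix $0\le\alpha<\beta\le1$. The distance from $T^{-1}\sum_{\alpha T<t\le\beta T}(r_t,w_t,C_t)$ to $(\beta-\alpha)\mathcal R$ tends to zero in probability. If also $\mathbb E[\mathrm{Reward}]/T\to\mathrm{LP}(b)$, then every subsequential limit in law $(r,w,C)$ of the full average almost surely satisfies $r=\mathrm{LP}(b)$, $w\le b$ and $C\in\mathcal C(b)$.*

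### 5.1 Regret at Aligned Budgets

For Theorem 1, we must show that no adaptive choice of covariances reduces $\mathbb E\phi(X)$ at order $\sqrt T$. The difficulty is that optimal plans can have different mean consumptions, so early choices restrict later ones.

We therefore track the least covariance still needed to finish optimally from the current budget. Its sum with the covariance already incurred can only increase under $\preceq_\Lambda$. Evaluating $u$ along this path gives a submartingale. The proof is in Appendix C.

### 5.2 Regret at Unaligned Budgets

For Theorem 2, we do not solve either control problem. A clairvoyant can inspect the last $\varepsilon T$ requests and then choose between a given blind strategy and $\mathsf{ALG}_C$. By diversity, those requests can shift $X/\sqrt T$ anywhere in $\mathcal E$.

A blind strategy with loss $o(\sqrt T)$ must therefore match every $\mathsf{ALG}_C$ at every shift. Lemma 3.2(b) then forces its mean covariance to be least, up to an error $O(\varepsilon)$. The proof is in Appendix D.

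## 6 AN EXACTLY SOLVABLE EXAMPLE

Let $m=H=2$ and $b=(\frac12,\frac12)$, and write $\mathbf 1=(1,1)$. A request is a vector $z$ drawn uniformly from $\{\pm e_1,\pm e_2\}$. Service starts from a fixed state and has two steps.

1. The provider consumes $(\mathbf 1+z)/4$ and chooses $i\in\{1,2\}$. The next state is $s=e_i$ or $s=-e_i$, with equal probability.
2. The provider consumes $(\mathbf 1+s)/4$.

The reward of a step is its total consumption. So the provider wants to use up both budgets, and chooses which of them bears the uncertainty of each service.

For $\lambda\in[0,1]^2$, complete service is optimal and $L(\lambda)+\langle\lambda,b\rangle=1$. If $\lambda_1>1$, stopping in state $-e_2$ is strictly better than completing the service, so the dual objective exceeds 1. The case $\lambda_2>1$ is symmetric. Hence $\Lambda=[0,1]^2$, and $\bar\lambda=(\frac12,\frac12)$ gives $\phi(x)=\frac12\|x\|_1$.

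Optimal rules complete every service, so
$$\Sigma_0=\tfrac1{32}I,\qquad\mathcal C(b)=\{\tfrac1{16}\operatorname{diag}(a,1-a):0\le a\le1\}.$$
The requests are diverse, and no covariance is least along both edge directions $e_1$ and $e_2$. Theorem 2 therefore applies. For this instance we can say more.

**Proposition 6.1.** *Let $Z_1,Z_2,Z_3$ be independent standard normal variables. Let $(W^1,W^2)$ be a Brownian motion with variances 2 and covariance 1 per unit time. Set*
$$\kappa_{\rm clv}=\mathbb E\max_{i\le3}|Z_i|\approx1.326,\qquad\kappa_{\rm on}=\mathbb E\max_{t\le1}\max\{W^1_t,W^2_t\}=\frac{3\sqrt3}{2\sqrt\pi}\approx1.466 .$$

*(a) We have*
$$\mathrm{CLV}_T=T-\tfrac18\kappa_{\rm clv}\sqrt T+o(\sqrt T),\qquad \mathrm{ON}_T=T-\tfrac18\kappa_{\rm on}\sqrt T+o(\sqrt T).$$

*(b) For every $\theta<1$, a strategy that sees only $\theta T$ requests ahead earns $\mathrm{CLV}_T-\Omega(\sqrt T)$.*

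## A PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Under an optimal rule, for each $\lambda\in\Lambda$,
$$\mathrm{LP}(b)=\mathbb Er\le\mathbb E[r-\langle\lambda,w\rangle]+\langle\lambda,b\rangle\le L(\lambda)+\langle\lambda,b\rangle=\mathrm{LP}(b).$$
Hence $L_\gamma(\lambda)=r(\gamma,\pi)-\langle\lambda,w(\gamma,\pi)\rangle$ almost surely. By continuity and a countable dense subset of $\Lambda$, this holds for all $\lambda\in\Lambda$ simultaneously.

So $L_\gamma(\lambda)+\langle\lambda,b\rangle$ is affine on $\Lambda$. Its gradient in $\mathcal E$ is a function $y(\gamma)$ of the request alone, and equals $\mathrm{pr}(b-w(\gamma,\pi))$. The expectation of this affine function is constant on $\Lambda$, so $\mathbb Ey=0$. ∎

**Proof of Lemma 3.2.** (a) We use the Gaussian interpolation familiar from the Sudakov–Fernique inequality. Let $\tilde\phi$ be the convolution of $\phi$ with a smooth compactly supported density, and let $C_s=(1-s)C+sC'$. Then
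$$\frac{d}{ds}\mathbb E\tilde\phi(x+C_s^{1/2}Z)=\tfrac12\mathbb E\langle C'-C,\nabla^2\tilde\phi(x+C_s^{1/2}Z)\rangle\ge0 .$$
Integrate over $s$ and shrink the density to a point.

(b) Put $v_s(x)=s\,v(x/s)$ for $s>0$, and $v_0=\phi$. Homogeneity of $\phi$ gives $\|v_s-\phi\|_\infty=O(s)$. The hypothesis gives $\mathbb Ev_s(x+sU)\le\mathbb Ev_s(x+sU')$ for all $x$.

Fix a smooth compactly supported $\psi\ge0$, and let $\Psi_s(z)=\int\psi(x-z)v_s(x)\,dx$. Then $\mathbb E\Psi_s(sU)\le\mathbb E\Psi_s(sU')$. The Hessian of $\Psi_0$ is bounded and continuous, because $\phi$ is Lipschitz. Also $\|\nabla^2\Psi_s-\nabla^2\Psi_0\|_\infty=O(s)$. Taylor's formula and dominated convergence yield
$$\mathbb E\Psi_s(sU)=\Psi_s(0)+\tfrac{s^2}2\langle\operatorname{Cov}U,\nabla^2\Psi_0(0)\rangle+o(s^2),$$
and likewise for $U'$. Letting $s\to0$ gives
$$\int\phi\,\langle\operatorname{Cov}U'-\operatorname{Cov}U,\nabla^2\psi\rangle\ge0,$$
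which is the claim.

(c) The gradient of $\phi$ equals $\bar\lambda-\lambda$ on the cone where the vertex $\lambda$ is the maximizer. Two such cones share a facet exactly when their vertices span an edge $e$, and that facet is orthogonal to $e$. Therefore
$$\nabla^2\phi=\sum_e|e|^{-1}ee^\top\sigma_e,$$
where $\sigma_e$ is surface measure on the facet. These measures are nonzero and mutually singular, which proves (c).

(d) If $C\preceq_\Lambda C'$, then $\langle K,C'-C\rangle$ is the integral of the standard Gaussian density against the nonnegative measure $\langle C'-C,\nabla^2\phi\rangle$. So it is nonnegative. It vanishes only if the measure is zero, in which case $C'\preceq_\Lambda C$. ∎

**Proof of Lemma 3.3.** By the proof of Lemma 3.1, almost every plan drawn by the rule is optimal at both $\lambda$ and $\lambda'$. Every action it takes with positive probability therefore attains both Bellman maxima. Subtracting the two Bellman equations and summing along the trajectory gives
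$$\langle e,G\rangle=\Delta_\gamma(s_1,1)+\sum_{h}\big(\Delta_\gamma(s_{h+1},h+1)-\mathbb E[\Delta_\gamma(s_{h+1},h+1)\mid s_h,a_h]\big).$$
Here $G$ is the consumption of the episode, and the sum runs over the transitions that occur. The terms are uncorrelated, so their variances add, as in Sobel (1982). Averaging over the rule finishes the proof. ∎

## B PROOFS FOR SECTION 5

We often use the following fact. A martingale with at most $T$ bounded increments, started at zero, has fourth moment $O(T^2)$. After division by $\sqrt T$, convergence in law therefore implies convergence of expectations of continuous functions with at most quadratic growth.

**Proof of Lemma 5.1.** Feasibility gives $Tb-\sum_tw_t-M_T\ge0$. By Lemma 3.1, for every $\lambda\in\Lambda$,
$$\sum_tr_t\le\sum_t\big(r_t-\langle\lambda,w_t\rangle+\langle\lambda,b\rangle\big)-\langle\lambda,M_T\rangle\le\Theta-\langle\bar\lambda,M_T\rangle+\langle\lambda-\bar\lambda,X\rangle .$$
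Minimize over $\lambda$ on each sample path, and take expectations given $\vec\gamma$. The reward has the same conditional mean as $\sum_tr_t$, and $\mathbb E[M_T\mid\vec\gamma]=0$. ∎

**Proof of Lemma 5.2.** (a) The event $|D|>T^{2/3}$ has probability $O(T^{-2/3})$, and it contributes $o(\sqrt T)$ to each expectation below. Off this event, for large $T$, the safeguard is inactive in the first phase and $b'\ge b+D/\tau\ge b/2$.

Run the correction phase without the safeguard. Let $\Xi$ be the largest deviation of its cumulative consumption from the mean, over all times and resources. Doob's inequality gives $\mathbb E\Xi=O(\sqrt\tau)$. The safeguard can act after $t$ episodes of this phase only if $tb'_i+\Xi>\tau b'_i-H$ for some $i$. It therefore cancels at most $2(\Xi+H)/\min_ib_i$ episodes.

By monotonicity of $\mathrm{LP}$ and (1), the conditional expected reward of the correction phase is at least
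$$\tau\,\mathrm{LP}(b')-O(\sqrt\tau)\ge\tau\,\mathrm{LP}(b)+\langle\bar\lambda,D\rangle-\phi(D)-o(1)|D|-O(\sqrt\tau).$$
Now take expectations, using $\mathbb ED=0$ and $\mathbb E|D|=O(\sqrt T)$.

(b) Let $w\le b$ be the mean consumption of the rule. Let $G^\circ_t$ and $M^\circ_t$ refer to the first phase without the safeguard. Part (a) applies with $D=nw-\sum_{t\le n}G_t^\circ$. Lemma 3.1 gives $\mathrm{pr}\,w=\mathrm{pr}\,b$ and
$$\mathrm{pr}\,D=\sum_{t\le n}y(\gamma_t)-\mathrm{pr}\,M_n^\circ.$$

We have $M_n=M_n^\circ$ outside the rare event in (a). The last $\tau$ episodes contribute $O(\sqrt\tau)$ in $L^2$ to both $M_T$ and $\sum_ty(\gamma_t)$. Hence $M_T-M_n^\circ$ and $\mathrm{pr}(X-D)$ are $o(\sqrt T)$ in $L^1$. The reward formula now follows from (a) and Lemma 5.1.

The pairs $(y(\gamma_t),M^\circ_t-M^\circ_{t-1})$ are i.i.d., and their two components are uncorrelated. The central limit theorem gives the remaining claims. ∎

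**Proof of Lemma 5.3.** For a linear functional $\ell$, its value at the normalized sum is at most
$$T^{-1}\sum_{\alpha T<t\le\beta T}\max_\pi\ell\big((r,w,C)(\gamma_t,\pi)\big).$$
By the law of large numbers, this tends to $(\beta-\alpha)\max_{\mathcal R}\ell$. Applying this to arbitrarily fine finite nets of unit functionals proves the first claim.

For the second, the limit lies in $\mathcal R$. Feasibility and $M_T/T\to0$ give $w\le b$, and hence $r\le\mathrm{LP}(b)$. Since $\mathbb Er=\mathrm{LP}(b)$, equality holds almost surely, and so $C\in\mathcal C(b)$. ∎

## C REGRET ANALYSIS FOR ALIGNED BUDGETS

### C.1 Least Covariances for the Remaining Budget

Let $\mathcal B=\{b'\ge0:\mathrm{LP}(b')=L(\bar\lambda)+\langle\bar\lambda,b'\rangle\}$.

**Lemma C.1.** *Under the hypothesis of Theorem 1, $\mathcal C(b')$ has a $\preceq_\Lambda$-least element $C^*(b')$ for every $b'\in\mathcal B$. It can be chosen measurably in $b'$, with $C^*(b)=C^*$.*

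**Proof.** The function $L(\lambda)+\langle\lambda,b'\rangle$ is affine on $\Lambda$. By weak duality, it attains its minimum over $\lambda\ge0$ at the relative interior point $\bar\lambda$. So it is minimal on all of $\Lambda$.

For $s\in(0,1]$, let $b^s=(1-s)b'+sb>0$. The dual objective at $b^s$ is the corresponding convex combination of those at $b'$ and $b$. Therefore
$$\Lambda(b^s)=\Lambda,\qquad \mathrm{LP}(b^s)=(1-s)\mathrm{LP}(b')+s\,\mathrm{LP}(b).$$
It follows that $(1-s)\mathcal C(b')+sC^*\subseteq\mathcal C(b^s)$.

By hypothesis, $\mathcal C(b^s)$ has a least element $C^s$. It satisfies $C^s\preceq_\Lambda(1-s)C'+sC^*$ for all $C'\in\mathcal C(b')$. By compactness of $\mathcal R$, any limit point of $C^s$ as $s\to0$ lies in $\mathcal C(b')$. It is least because the order is closed.

The correspondence $\mathcal C(\cdot)$ is bounded and has a closed graph on $\mathcal B$. The measurable maximum theorem gives a measurable minimizer of $\langle K,C\rangle$, and this minimizer is least by Lemma 3.2(d). ∎

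### C.2 Proof of Theorem 1

By Lemma 5.2(b), Algorithm 1 attains the stated value. Take clairvoyant strategies whose expected rewards are within 1 of $\mathrm{CLV}_T$. By Lemma 5.1, it suffices to show that they satisfy
$$\liminf_{T\to\infty}\mathbb E\phi(X/\sqrt T)\ge u(0,\Sigma_0+C^*).\tag{2}$$

Fix $\eta>0$ and an integer $k\ge4mH^2/\eta$. With $t_i=\lfloor iT/k\rfloor$, define
$$x_i=\frac1{\sqrt T}\Big(\sum_{t=1}^Ty(\gamma_t)-M_{t_i}\Big),\qquad \zeta_i=(\hat r_i,\hat w_i,Q_i)=\frac1T\sum_{t_{i-1}<t\le t_i}(r_t,w_t,C_t).$$
For $T\ge k$ we have $Q_i\preceq\frac\eta2I$ in the usual semidefinite order.

Pass to a subsequence that attains the limit inferior in (2) and along which $(x_0,\zeta_1,x_1,\dots,\zeta_k,x_k)$ converges in law. We use the same letters for the limit, and set $\mathcal G_i=\sigma(x_0,\zeta_1,\dots,\zeta_i,x_i)$. In the limit, $x_0\sim N(0,\Sigma_0)$.

**Step 1: an identity within each block.** We claim that for every bounded $\mathcal G_{i-1}$-measurable matrix $\Gamma\succeq\eta I$,
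$$\mathbb E\,u(x_i,\Gamma-Q_i)=\mathbb E\,u(x_{i-1},\Gamma).\tag{3}$$
The proof is Lindeberg's argument, as in central limit theorems with controlled variance (Peng, 2019).

First let $\Gamma$ be deterministic, and work before the limit. For $\Gamma'\succeq\frac\eta2I$, the $x$-derivatives of $u(x,\Gamma')$ of orders one to four are uniformly bounded, and $\partial_{\Gamma'}u=\frac12\nabla_x^2u$. In episode $t$ of the block, subtract $(M_t-M_{t-1})/\sqrt T$ from the first argument of $u$ and $C_t/T$ from the second. The second argument stays above $\frac\eta2I$.

In the conditional mean of the Taylor expansion, the term of order $T^{-1/2}$ vanishes and the two terms of order $T^{-1}$ cancel. The remainder is $O(T^{-3/2})$. Summing over the block gives
$$\mathbb E[u(x_i,\Gamma-Q_i)\mid\mathcal F_{t_{i-1}}]=u(x_{i-1},\Gamma)+O(T^{-1/2}).$$
Multiply by a bounded continuous function of $(x_0,\zeta_1,\dots,x_{i-1})$ and pass to the limit. This gives $\mathbb E[u(x_i,\Gamma-Q_i)\mid\mathcal G_{i-1}]=u(x_{i-1},\Gamma)$. Approximating a random $\Gamma$ by simple functions proves (3).

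**Step 2: the remaining covariance.** By Lemma 5.3, the limit satisfies $k\zeta_j\in\mathcal R$, $\sum_j\hat w_j\le b$ and $\sum_j\hat r_j=\mathrm{LP}(b)$. The inequalities
$$\hat r_j-\langle\bar\lambda,\hat w_j\rangle\le L(\bar\lambda)/k\quad(j\le k),\qquad\Big\langle\bar\lambda,\sum_j\hat w_j\Big\rangle\le\langle\bar\lambda,b\rangle$$
add up to an equality, so each of them is an equality.

For $i<k$, define the remaining budget rate
$$b^{(i)}=\frac{b-\sum_{j\le i}\hat w_j}{1-i/k},$$
which is $\mathcal G_i$-measurable. The average of $k\zeta_j$ over $j>i$ lies in $\mathcal R$ and is feasible for $b^{(i)}$. By the equalities above, its reward is $L(\bar\lambda)+\langle\bar\lambda,b^{(i)}\rangle$. Weak duality then gives
$$b^{(i)}\in\mathcal B,\qquad(1-i/k)\,\mathrm{LP}(b^{(i)})=\sum_{j>i}\hat r_j.$$

Set $\Gamma_i=(1-i/k)\,C^*(b^{(i)})$ for $i<k$, and $\Gamma_k=0$. Take an optimal triple for $b^{(i)}$ with covariance $C^*(b^{(i)})$, multiply it by $1-i/k$, and add $\zeta_i$. For $i=k$, take $\zeta_k$ alone. By convexity of $\mathcal R$, the result is $1-(i-1)/k$ times an optimal triple for $b^{(i-1)}$. Since $C^*(b^{(i-1)})$ is least,
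$$\Gamma_{i-1}\preceq_\Lambda Q_i+\Gamma_i.\tag{4}$$

**Step 3: comparison.** Both $\Gamma_{i-1}+\eta I-Q_i$ and $\Gamma_i+\eta I$ are positive definite. By (3), (4) and Lemma 3.2(a),
$$\mathbb Eu(x_{i-1},\Gamma_{i-1}+\eta I)=\mathbb Eu(x_i,\Gamma_{i-1}+\eta I-Q_i)\le\mathbb Eu(x_i,\Gamma_i+\eta I).$$
Chaining these inequalities from $\Gamma_0=C^*$ gives
$$u(0,\Sigma_0+C^*)\le u(0,\Sigma_0+C^*+\eta I)\le\mathbb Eu(x_k,\eta I)\le\mathbb E\phi(x_k)+O(\sqrt\eta).$$
The quantity $\mathbb E\phi(x_k)$ is the left side of (2). Letting $\eta\to0$ completes the proof. ∎

## D REGRET ANALYSIS FOR UNALIGNED BUDGETS

### D.1 Proof of Theorem 2

Lemmas 5.1 and 5.2 give
$$T\,\mathrm{LP}(b)-O(\sqrt T)\le\mathrm{ON}_T\le\mathrm{CLV}_T\le T\,\mathrm{LP}(b),$$
so only the lower bound on the loss remains. Suppose that it fails for some $\varepsilon\in(0,\frac12)$. Then, along a subsequence of horizons, there are $\varepsilon$-blind strategies that earn $\mathrm{CLV}_T-o(\sqrt T)$.

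**Step 1: separating the unseen requests.** Let $n_1=\lfloor(1-2\varepsilon)T\rfloor$ and $n_2=\lfloor(1-\varepsilon)T\rfloor$. For the blind strategy, set
$$Y=\frac1{\sqrt T}\sum_{t>n_2}y(\gamma_t),\qquad U=\frac1{\sqrt T}\Big(\sum_{t\le n_2}y(\gamma_t)-M_{n_1}\Big).$$
Blindness makes $Y$ and $U$ independent. Also,
$$\mathbb E[X/\sqrt T\mid\mathcal F_{n_1}]=Y+U.\tag{5}$$

Pass to a further subsequence along which $U$ converges in law to some $U_\infty$ and
$$\frac1T\,\mathbb E\sum_{t\le T}C_t\to\bar C,\qquad \frac1T\,\mathbb E\sum_{t>n_1}C_t\to J.$$
Lemma 5.3 and convexity give $\bar C\in\mathcal C(b)$. We also have $\|J\|\le2\varepsilon mH^2$. Since $\mathbb E[M_{n_1}\mid\vec\gamma]=0$, the vector $U_\infty$ is centered and
$$\operatorname{Cov}U_\infty=(1-\varepsilon)\Sigma_0+\bar C-J.$$

Fix any $C'\in\mathcal C(b)$, and let $X'$ be the vector $X$ for $\mathsf{ALG}_{C'}$. By Lemma 5.2(b), the pair $(Y,X'/\sqrt T-Y)$ converges in law to a pair of independent vectors
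$$Y_\infty\sim N(0,\varepsilon\Sigma_0),\qquad U'\sim N\big(0,(1-\varepsilon)\Sigma_0+C'\big).$$

**Step 2: letting the clairvoyant choose.** Let $\chi:\mathcal E\to[0,1]$ be continuous. Consider the clairvoyant strategy that runs $\mathsf{ALG}_{C'}$ with probability $\chi(Y)$, and runs the blind strategy otherwise. Its advantage over the blind strategy is at most $o(\sqrt T)$.

Apply Lemma 5.1 to both components. For $\mathsf{ALG}_{C'}$, the slack in that lemma is nonnegative and has mean $o(\sqrt T)$ by Lemma 5.2(b). The same is true after multiplication by $\chi(Y)$. Therefore
$$\mathbb E\big[\chi(Y)\big(\phi(X)-\phi(X')\big)\big]\le o(\sqrt T).$$
Divide by $\sqrt T$, apply Jensen's inequality with (5), and pass to the limit. We obtain
$$\mathbb E[\chi(Y_\infty)F(Y_\infty)]\le0,\qquad\text{where }F(x)=\mathbb E\phi(x+U_\infty)-\mathbb E\phi(x+U').$$

The function $F$ is continuous and does not depend on $\chi$, so we may take $\chi=\min\{1,F_+\}$. By diversity, $Y_\infty$ has full support in $\mathcal E$. Hence $F\le0$ on $\mathcal E$, and therefore on $\mathbb R^m$.

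**Step 3: extracting a least covariance.** Lemma 3.2(b) now gives
$$\bar C-J\preceq_\Lambda C'\qquad\text{for every }C'\in\mathcal C(b),$$
where $\bar C$ and $J$ do not depend on $C'$.

Suppose that the bound failed for a sequence $\varepsilon\to0$. The corresponding matrices $J$ would tend to zero, and any limit point of the matrices $\bar C$ would be a least element of $\mathcal C(b)$. This contradicts the assumption that $b$ is not aligned. ∎

### D.2 Proof of Corollary 3

Part (a) combines Theorems 1 and 2.

For (b), if $\dim\Lambda\le1$, the order compares at most one number, by Lemma 3.2(c). Every nonempty compact set then has a least element. If $H=1$ or the transitions are deterministic, Lemma 3.3 shows that all optimal covariances at a given budget are equivalent. In each case Theorem 1 applies.

For (c), the case $\dim\Lambda\le1$ is covered by the proof of (b). If $\dim\Lambda=m$, then $b=-\nabla L$ on the interior of $\Lambda$. So no other budget has the same price set, and the hypothesis of Theorem 1 reduces to alignment of $b$. ∎

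## E ANALYSIS OF THE EXAMPLE

This section proves Proposition 6.1.

**Reduction to a walk.** Consider the following game on $\mathbb Z^2$. In round $t$, a walk takes the request step $z_t$ and then a fair step $\pm e_i$ along an axis chosen by the player. The player minimizes $\mathbb E\|N\|_1$, where $N$ is the position after $T$ rounds.

An allocation strategy defines a player with the same information, by choosing axis 1 whenever an episode is stopped at its first step. The strategy consumes at most $\min\{T/2,\,T/2+N_i/4\}$ of resource $i$. Since $\mathbb EN=0$, it earns at most $T-\frac18\mathbb E\|N\|_1$.

Conversely, follow any player for $n$ rounds, and apply Lemma 5.2(a) with $D$ equal to $-\frac14$ times the position at that time. This earns at least $T-\frac18\mathbb E\|N\|_1-o(\sqrt T)$. So it suffices to solve the game.

**The clairvoyant player.** This player may treat all request steps as already taken. Suppose that the position is then $x$, with $j$ service steps left. Let $S_j$ denote a simple random walk after $j$ steps.

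Choose signs $\sigma\in\{\pm1\}^2$ with $\langle\sigma,x\rangle=\|x\|_1$. The inner product of the position with $\sigma$ is a simple random walk under every strategy. The cost is therefore at least
$$\mathbb E\big|\|x\|_1+S_j\big|=\mathbb E\max\{\|x\|_1,|S_j|\}.\tag{6}$$
Moving a nonzero coordinate whenever one exists makes the $\ell_1$ norm a reflected simple random walk, which attains (6).

For $x=\sum_tz_t$, the variables $x_1+x_2$ and $x_1-x_2$ are independent copies of $S_T$, and $\|x\|_1$ is the larger of their absolute values. The optimal cost is thus $(\kappa_{\rm clv}+o(1))\sqrt T$.

**The online player.** At position $x$, let $d=|x_1-x_2|$ and $d'=|x_1+x_2|$, so that $\|x\|_1=\max\{d,d'\}$. Each step maps $(d,d')$ to $(|d+\xi|,|d'+\xi'|)$ for fair signs $\xi,\xi'$. These signs are independent at a request step. At a service step, the player chooses between $\xi'=\xi$ and $\xi'=-\xi$.

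The map $d\mapsto|d+\xi|$ is nondecreasing on the nonnegative integers of a given parity, and $\max\{d,d'\}$ is submodular. Hence the cost-to-go of always choosing $\xi'=\xi$ is submodular at every stage. Submodularity says that this choice is at least as good as the other, so it is optimal by backward induction.

Under this choice, each of $d,d'$ is within 1 of its driving walk minus that walk's running minimum. Reversing time and applying Donsker's theorem gives the cost $(\kappa_{\rm on}+o(1))\sqrt T$. This proves (a), apart from the closed form.

**The closed form.** By Brownian scaling, $\kappa_{\rm on}=\mathbb E\,\sigma_*^{-1/2}$. Here $\sigma_*$ is the exit time of a standard planar Brownian motion from a wedge of angle $\omega=2\pi/3$, started on the bisector at distance $a=\sqrt{2/3}$ from the apex. The classical Kontorovich–Lebedev solution for a wedge (compare Rogers and Shepp, 2006) is
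$$\mathbb Ee^{-s^2\sigma_*/2}=\frac2\pi\int_0^\infty K_{i\nu}(sa)\,\frac{\cosh(\pi\nu/2)}{\cosh(\omega\nu/2)}\,d\nu,$$
where $K_{i\nu}$ is the modified Bessel function. Integrate over $s>0$, using $\int_0^\infty K_{i\nu}(x)\,dx=\pi/(2\cosh(\pi\nu/2))$. This gives $\sqrt{\pi/2}\,\kappa_{\rm on}=\pi/(\omega a)$, which is the stated value. The strict inequality $\kappa_{\rm on}>\kappa_{\rm clv}$ also follows from Theorem 2, without this evaluation.

**Lookahead.** Suppose that a player with lookahead $\theta T$ comes within $o(\sqrt T)$ of the clairvoyant cost along a subsequence. Put $\alpha=(1-\theta)/3$. Let $\sqrt T\,Y$ be the sum of the last $\lfloor\alpha T\rfloor$ request steps. Let $\sqrt T\,U$ be the sum of the other request steps and the first $\lfloor\alpha T\rfloor$ service steps.

The vectors $Y$ and $U$ are independent. Along a further subsequence, $U$ converges in law to a centered vector $U_\infty$ with covariance $\frac{1-\alpha}2I+Q$, where $\operatorname{tr}Q=\alpha$. By (6), the best clairvoyant continuation after round $\lfloor\alpha T\rfloor$ costs $\sqrt T\,(v(Y+U)+o(1))$, uniformly in the position, where
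$$v(x)=\mathbb E\big|\|x\|_1+\sqrt{1-\alpha}\,Z_1\big|.$$

A clairvoyant may replace the first $\lfloor\alpha T\rfloor$ choices by axis $i$ with probability $\chi(Y)$, and then continue optimally. As in Step 2 of Appendix D.1, it follows that
$$\mathbb Ev(x+U_\infty)\le\mathbb Ev(x+U^i)\quad\text{for all }x,\qquad U^i\sim N\big(0,\tfrac{1-\alpha}2I+\alpha e_ie_i^\top\big).$$
The function $v/2-\phi$ is bounded, so Lemma 3.2(b) gives $Q\preceq_\Lambda\alpha e_ie_i^\top$ for both $i=1$ and $i=2$. By Lemma 3.2(c), both diagonal entries of $Q$ are at most zero. This contradicts $\operatorname{tr}Q=\alpha$ and proves (b). ∎
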